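# Order-optimal lower bounds for nonexpansive replacements of the W-mapping in hybrid iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng, Guu and Yao (Fixed Point Theory Appl 2012:92) proved strong convergence of a hybrid method in which $N$ nonexpansive mappings are merged into one nonexpansive mapping, the W-mapping. We determine how much any other nonexpansive merging can gain in an infinite-dimensional real Hilbert space. We allow arbitrary nonlinear adaptive procedures with $d$ rounds, finitely many parallel evaluations per round, and a random seed from a finite set.

If such a procedure always produces a nonexpansive mapping, then the constant relating the largest squared residual to the decrease in squared distance is at least $\max\{4,N/d\}$. A W-mapping built from the average of the family has constant at most $(2+\sqrt{N/d})^2$. For $N\ge2$ and $0<\varepsilon\le1/2$, making the largest residual at most $\varepsilon$ times the initial distance to the common fixed points takes $\Theta(N/\varepsilon^2)$ rounds in the worst case, if the output is nonexpansive in the starting point. Without that requirement, $\lceil4/\varepsilon^2\rceil$ rounds suffice. The hybrid method, applied to the average with suitable parameters, attains the order $N/\varepsilon^2$.

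**AMS subject classifications:** 47H09; 47J25; 68Q17.

**Keywords:** W-mapping, common fixed point, nonexpansive mapping, hybrid iterative method, parallel complexity, Kirszbraun extension.

## 1 Introduction

Many methods for common fixed point problems first turn the given mappings into a single nonexpansive mapping, to which contraction arguments can then be applied. We show that keeping nonexpansivity has a cost proportional to the number of mappings. Neither adaptive weights nor parallel evaluation can remove this cost.

Let $H$ be a real Hilbert space. A family $\{S_i\}_{i=1}^N$ of nonexpansive self-mappings of $H$ is called *admissible* if $\Omega:=\bigcap_{i=1}^N\mathrm{Fix}(S_i)\ne\emptyset$. We write
$$R(x)=\max_{1\le i\le N}\|x-S_ix\|,\qquad \bar S=\frac1N\sum_{i=1}^NS_i .$$

Let $C\subset H$ be nonempty, closed and convex. The generalized mixed equilibrium problem of Peng and Yao [2] asks for $x\in C$ with
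$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.$$
Its solution set is denoted by $GMEP$. Whenever this problem appears, we make the following assumptions from [1].

(B1) The bifunction $\Theta:C\times C\to\mathbf R$ is monotone and vanishes on the diagonal. It is weakly upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. The function $\varphi:C\to\mathbf R$ is convex and lower semicontinuous. Either $C$ is bounded or the coercivity condition (A1) of [1] holds.

(B2) The mapping $A:H\to H$ is $\delta$-inverse strongly monotone, $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, and $f:H\to H$ is $\rho$-Lipschitzian.

(B3) $0<\mu<2\eta/\kappa^2$, $\gamma\ge0$ and $\gamma\rho<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

For $r>0$, the resolvent $T_r^{(\Theta,\varphi)}x$ is the point $z\in C$ satisfying $\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

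### 1.1 The W-mappings

Let $V_1,\dots,V_d$ be nonexpansive and let $\lambda_1,\dots,\lambda_d\in(0,1)$. The W-mapping of Atsushiba and Takahashi [3] generated by these data is the nonexpansive mapping given by
$$v_0=x,\qquad v_k=\lambda_kV_kv_{k-1}+(1-\lambda_k)x\quad(1\le k\le d),\qquad Wx=v_d. \tag{1.1}$$

Building on Colao, Marino and Xu [4] and on Yamada [5], Ceng, Guu and Yao obtained the following result.

### 1.2 Theorem CGY

(See [1, Theorem 3.1].) Assume (B1)–(B3), and let $\{S_i\}_{i=1}^N$ be admissible with $\Omega\cap GMEP\ne\emptyset$. Let $W_n$ be generated by $S_1,\dots,S_N$ and weights $\lambda_{n,i}\in[a,b]\subset(0,1)$. Starting from $x_1\in H$, put
$$\begin{cases}u_n=T_{r_n}^{(\Theta,\varphi)}(x_n-r_nAx_n),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)W_nu_n,\end{cases}\tag{1.2}$$
where $\alpha_n,\beta_n\in(0,1)$ and $r_n\in(0,2\delta)$. Suppose that

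(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(iii) $0<\liminf r_n\le\limsup r_n<2\delta$ and $r_{n+1}-r_n\to0$;

(iv) $\lambda_{n+1,i}-\lambda_{n,i}\to0$ for each $i$.

Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique $x^*$ with $x^*=P_{\Omega\cap GMEP}(I-\mu F+\gamma f)x^*$.

### 1.3 Known rates and lower bounds

The identity $\mathrm{Fix}(W_n)=\Omega$ becomes quantitative when the residuals are bounded by the decrease in squared distance to a solution. Such inequalities for convex combinations and products are collected by Cegielski, Reich and Zalas [6, Facts 2.7 and 2.8]. Componentwise descent estimates and weight-dependent rates for W-mappings appear in [7]. These are upper estimates for particular constructions.

For one mapping, anchored iterations have residual $O(1/n)$, as shown by Sabach and Shtern [8] and Lieder [9]. Park and Ryu [10] proved the exactly matching lower bound for deterministic algorithms. Theirs is the closest earlier lower bound. Related work includes Nemirovski's bounds for parallel convex optimization [11], Ryu's impossibility theorem for resolvent splittings with fixed coefficients [12], and the instability of accelerated gradient descent found by Attia and Koren [13].

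A bound that grows with $N$ cannot come from lack of information alone. One parallel round reveals every $S_ix$, so we may use the classical greedy control (see [14]):
$$x\mapsto\tfrac12(x+S_{i(x)}x),\qquad\text{where }\|x-S_{i(x)}x\|=R(x).\tag{1.3}$$
This step lowers the squared distance to each $p\in\Omega$ by at least $R(x)^2/4$. Hence, after $\lceil4/\varepsilon^2\rceil$ rounds, the best point examined has residual at most $\varepsilon\,\mathrm{dist}(x,\Omega)$. The mapping (1.3) is discontinuous in general. The question is whether a nonexpansive construction can imitate it.

### 1.4 Our model

A *$d$-round procedure* receives a point $x\in H$ and a seed $\omega$. The seed is drawn from a fixed finite probability space whose points have positive probability. In each round the procedure submits finitely many queries $(i,v)$ and receives the values $S_iv$. After $d$ rounds it returns a point $T_\omega x$.

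The queries and the output are arbitrary functions of $x$, $\omega$ and the earlier answers. We assume no linearity, continuity or span condition, and no bound on the number of queries in a round. A procedure with only one seed is *deterministic*.

A procedure is *stable* if $T_\omega:H\to H$ is nonexpansive for every seed and every admissible family. It has *descent constant* $K\in(0,\infty)$ if
$$R(x)^2\le K\big(\|x-p\|^2-\mathbb E\|T_\omega x-p\|^2\big),\tag{1.4}$$
and it has *accuracy* $\varepsilon$ if
$$\mathbb E\,R(T_\omega x)\le\varepsilon\,\mathrm{dist}(x,\Omega).\tag{1.5}$$
These inequalities are required for all admissible families, all $x\in H$ and all $p\in\Omega$.

For infinite-dimensional $H$ we prove the following.

(i) The optimal descent constant of stable $d$-round procedures lies between $\max\{4,N/d\}$ and $(2+\sqrt{N/d})^2$. The upper bound comes from a W-mapping. The two bounds are asymptotically equal both as $N/d\to\infty$ and as $N/d\to0$ (Theorems 3.1 and 3.2).

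(ii) For $N\ge2$ and $0<\varepsilon\le1/2$, the least number of rounds of a stable procedure with accuracy $\varepsilon$ lies between $N/(16\varepsilon^2)$ and $4N/\varepsilon^2$ (Theorem 3.3).

(iii) Both orders are attained by randomized stable procedures with one evaluation per round. Among randomized stable procedures, unlimited parallel evaluation therefore gains only a constant factor.

(iv) Scheme (1.2), applied to $\bar S$, attains the order $N/\varepsilon^2$. For prescribed parameters with $\alpha_n+\beta_n\le1$, no stable replacement of $W_n$ improves this order (Theorem 3.4).

The upper bounds use familiar techniques, and the contribution lies in the lower bounds. We know of no earlier lower bound in terms of $N$ for arbitrary nonlinear nonexpansive procedures.

## 2 Preliminaries

We use the following known facts.

**Lemma 2.1** (Kirszbraun–Valentine; see [15]). Every nonexpansive mapping from a subset of $H$ into $H$ extends to a nonexpansive self-mapping of $H$.

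**Lemma 2.2** (See [16]).

(i) If $z=\sum_jt_jy_j$ is a convex combination, then $\|z-p\|^2=\sum_jt_j\|y_j-p\|^2-\sum_jt_j\|y_j-z\|^2$ for every $p\in H$.

(ii) If $S:H\to H$ is nonexpansive, then $\mathrm{Fix}(S)$ is closed and convex. For $p\in\mathrm{Fix}(S)$,
$$\|x-Sx\|^2\le2\langle x-Sx,x-p\rangle,\qquad \|\tfrac12(x+Sx)-p\|^2\le\|x-p\|^2-\tfrac14\|x-Sx\|^2.$$

(iii) (Baillon–Haddad.) If the gradient $\Psi$ of a differentiable convex function on $H$ is $L$-Lipschitzian, then $I-s\Psi$ is nonexpansive for $0\le s\le2/L$.

**Lemma 2.3** (See [9]). In (1.1), let $V_k=V$ and $\lambda_k=k/(k+1)$ for all $k$. Then $\|v_d-Vv_d\|\le2\|x-p\|/(d+1)$ for every $p\in\mathrm{Fix}(V)$.

**Lemma 2.4** (See [1, Lemmas 2.2 and 2.7]). Assume (B1)–(B3). The resolvent $T_r^{(\Theta,\varphi)}$ is well defined and firmly nonexpansive, and $T_r^{(\Theta,\varphi)}(I-rA)$ fixes each point of $GMEP$. If $V$ is nonexpansive and $0<\lambda\le1$, then $(I-\lambda\mu F)V$ is $(1-\lambda\tau)$-Lipschitzian.

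The lower bounds rest on the next two lemmas. A *record* is a finite set $\mathcal Q$ of triples $(j,v,y)\in\{1,\dots,N\}\times H\times H$ such that $\|y-y'\|\le\|v-v'\|$ whenever $(j,v,y),(j,v',y')\in\mathcal Q$. A family *agrees* with $\mathcal Q$ if $S_jv=y$ for every triple in $\mathcal Q$. For a stable procedure we write $\bar T=\mathbb E\,T_\omega$. This mapping is nonexpansive for every admissible family.

The first lemma shows that in $d$ rounds the $N$ mappings can receive a total weight of essentially at most $d$. Its proof uses a resisting oracle in the sense of Nemirovski and Yudin [17], together with a block version of the shift used in [10]. We start the $N$ mappings in linearly independent but almost identical directions.

**Lemma 2.5.** Let $\dim H=\infty$ and $0<\sigma<1$. Consider a stable $d$-round procedure such that $T_\omega(\Omega)\subset\Omega$ for every seed and every admissible family. Then there are a record $\mathcal Q$, a vector $w\in H$ and linearly independent vectors $g_1,\dots,g_N\in H$ such that

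(i) $\bar T0=w$ for every admissible family that agrees with $\mathcal Q$;

(ii) for every $(j,v,y)\in\mathcal Q$, the number $\langle y-v,g_i\rangle$ equals $1$ if $i=j$ and $0$ otherwise;

(iii) $\sum_{i=1}^N\langle w,g_i\rangle\le d/\sigma$.

**Proof.** Choose unit vectors $a_1,\dots,a_N\in\mathbf R^N$ with $\langle a_i,a_j\rangle=\sigma$ for $i\ne j$. The prescribed Gram matrix is positive definite, so these vectors exist and form a basis. Let $b_1,\dots,b_N$ be the dual basis.

First we construct the record. Run the procedure at $x=0$ for all seeds simultaneously. Once the queries of round $k$ have been submitted, choose a linear isometry $E_k:\mathbf R^N\to H$ whose range is orthogonal to the ranges of $E_1,\dots,E_{k-1}$ and to all points queried in rounds $1,\dots,k$. This is possible because only finitely many points have been queried. Answer a query $(j,v)$ of round $k$ by
$$y=E_1a_j+\sum_{l=1}^{k-1}E_{l+1}E_l^*v.$$
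Let $\mathcal Q$ be the set of all resulting triples, and let $w$ be the mean of the outputs. Put
$$U=\sum_{l=1}^{d-1}E_{l+1}E_l^*,\qquad E=\sum_{l=1}^dE_l,\qquad g_i=Eb_i .$$
Then $\|U\|\le1$ and $E^*E=dI$. In particular, the $g_i$ are linearly independent.

A point $v$ queried in round $k$ satisfies $E_l^*v=0$ for $k\le l\le d$. Hence every triple satisfies
$$y=E_1a_j+Uv,\qquad E^*(y-v)=a_j,\qquad \|y\|^2\le1+\|v\|^2.\tag{2.1}$$
The first relation shows that $\mathcal Q$ is a record, and the second gives (ii). By induction on the rounds, a family agreeing with $\mathcal Q$ produces the same queries, answers and outputs at $x=0$. This gives (i).

Next we prove (iii). Fix $t>1/2$ and put $p=t\sum_ig_i$. By (ii) and (2.1), every triple satisfies
$$\|y-p\|^2-\|v-p\|^2=\|y\|^2-\|v\|^2-2t\le1-2t<0.$$
Since $\mathcal Q$ is finite, there is a ball $B'$ of positive radius centered at $p$ such that $\|y-p\|<\|v-z\|$ for all triples and all $z\in B'$.

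For each $j$, prescribe $S_jv=y$ for $(j,v,y)\in\mathcal Q$, and $S_jz=p$ for $z\in B'$. These prescriptions are nonexpansive, so Lemma 2.1 extends them to $H$. The set $\Omega$ of the resulting family is convex and meets $B'$ only at $p$. Thus $\Omega=\{p\}$, and so $\bar Tp=p$.

By (i) and stability, $\|w-p\|\le\|p\|$. Put $\pi_i=\langle w,g_i\rangle$ and $s=\sum_i\pi_i$. The last inequality reads $\|w\|^2\le2ts$. Since $w$ does not depend on $t$, we get $\|w\|^2\le s$.

Finally, $E^*w=\sum_i\pi_ia_i$, and therefore
$$\sigma s^2\le\sigma s^2+(1-\sigma)\sum_i\pi_i^2=\|E^*w\|^2\le d\|w\|^2\le ds.$$
This proves (iii). □

The second lemma places a test problem so far away that the run at $0$ cannot detect it. Stability then forces the run at $0$ to move at least as far, in the direction of the test problem, as the run at the test problem does.

**Lemma 2.6.** Consider a stable procedure, a record $\mathcal Q$ and a vector $w$ satisfying Lemma 2.5(i). Let $e$ be a unit vector, let $B=\{u:\|u\|\le\ell\}$ with $\ell>0$, and let $G_1,\dots,G_N:B\to H$ be nonexpansive with $G_j0=0$. Suppose that there are numbers $c_j$ such that
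$$\langle G_ju-u,e\rangle\le c_j\quad(u\in B),\qquad \langle y-v,e\rangle>c_j\quad((j,v,y)\in\mathcal Q).\tag{2.2}$$
Then there are an admissible family and a point $p\in\Omega$ such that $S_j(p+u)=p+G_ju$ for all $j$ and all $u\in B$, and such that $x=p-\ell e$ satisfies
$$\langle\bar Tx-x,e\rangle\le\langle w,e\rangle.\tag{2.3}$$

**Proof.** Put $p=te$ with $t>\ell$. For $(j,v,y)\in\mathcal Q$ and $u\in B$,
$$\begin{aligned}\|p+G_ju-y\|^2-\|p+u-v\|^2&=2t\langle(G_ju-u)-(y-v),e\rangle+\|G_ju-y\|^2-\|u-v\|^2\\&\le2t\big(c_j-\langle y-v,e\rangle\big)+(\ell+\|y\|)^2.\end{aligned}$$
By (2.2) and the finiteness of $\mathcal Q$, we can choose $t$ so large that the right side is negative for every triple.

For each $j$, the prescriptions $S_jv=y$ and $S_j(p+u)=p+G_ju$ are then jointly nonexpansive. Extend them by Lemma 2.1. The resulting family fixes $p$ and agrees with $\mathcal Q$, so $\bar T0=w$. Since $x=(t-\ell)e$,
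$$\langle\bar Tx-w,e\rangle\le\|\bar Tx-\bar T0\|\le\|x\|=\langle x,e\rangle,$$
which is (2.3). □

## 3 Lower bounds and optimal schemes

We begin with the descent constant, then treat accuracy, and finally return to scheme (1.2).

**Theorem 3.1.** Let $H$ be an infinite-dimensional real Hilbert space, and let $N,d\ge1$. If a stable $d$-round procedure has descent constant $K$, then
$$K\ge\max\{4,\;N/d\}.$$

**Proof.** Take $S_i=-I$ for all $i$ and $p=0$. Then (1.4) gives $4\|x\|^2\le K\|x\|^2$, so $K\ge4$.

Taking $x=p$ in (1.4) shows that every $T_\omega$ fixes $\Omega$ pointwise. Fix $\sigma\in(0,1)$, and let $\mathcal Q,w,g_1,\dots,g_N$ be given by Lemma 2.5. We show that $\langle w,g_i\rangle\ge1/K$ for each $i$.

Fix $i$ and $\zeta>0$, and put
$$g=g_i+\zeta\sum_{j=1}^Ng_j,\qquad c=\frac1{\|g\|},\qquad e=cg,\qquad c_i=c,\qquad c_j=0\quad(j\ne i).\tag{3.1}$$
By Lemma 2.5(ii), $\langle y-v,e\rangle=c_j+\zeta c>c_j$ for every $(j,v,y)\in\mathcal Q$.

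Take $\ell=c/2$, $G_i=-I$ and $G_j=I$ for $j\ne i$. Then (2.2) holds. For the family and the points $p$ and $x=p-\ell e$ given by Lemma 2.6, we have $R(x)=2\ell=c$. Moreover, for every $z\in H$,
$$\|x-p\|^2-\|z-p\|^2=2\langle z-x,p-x\rangle-\|z-x\|^2\le c\langle z-x,e\rangle.$$
Substitute $z=T_\omega x$ and take the mean. By (1.4) and (2.3),
$$c^2\le Kc\langle\bar Tx-x,e\rangle\le Kc\langle w,e\rangle=Kc^2\langle w,g\rangle.$$

The family depends on $i$ and $\zeta$, but $w$ does not. Letting $\zeta\to0$ gives $\langle w,g_i\rangle\ge1/K$. Summing over $i$ and using Lemma 2.5(iii), we obtain $N/K\le d/\sigma$. Letting $\sigma\to1$ completes the proof. □

**Theorem 3.2.** Let $H$ be any real Hilbert space, and let $N,d\ge1$. In (1.1), take $\lambda_k=(k-1+m)/(k+m)$.

(i) If $V_k=\bar S$ and $m=\frac12\sqrt{Nd}$, then $W$ is a deterministic stable $d$-round procedure with descent constant $(2+\sqrt{N/d})^2$.

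(ii) Let $i_1,\dots,i_d$ be independent and uniform in $\{1,\dots,N\}$. If $V_k=\frac12(I+S_{i_k})$ and $m=\sqrt{Nd}$, then $W$ is a stable $d$-round procedure with one evaluation per round and descent constant $(2+2\sqrt{N/d})^2$.

**Proof.** Stability and the number of rounds are clear from (1.1). Fix $x\in H$ and $p\in\Omega$, and put
$$z_k=V_kv_{k-1},\qquad e_k=\|z_k-x\|,\qquad D_k=\|x-p\|^2-\|v_k-p\|^2.$$
Thus $D_0=0$ and $\|v_k-x\|=\lambda_ke_k$. Define $h_k\ge0$ by
$$h_k^2=\frac1N\sum_i\|S_iv_{k-1}-z_k\|^2\ \text{ in case (i)},\qquad h_k^2=\frac14\|v_{k-1}-S_{i_k}v_{k-1}\|^2\ \text{ in case (ii)}.$$
In both cases Lemma 2.2 gives $\|z_k-p\|^2\le\|v_{k-1}-p\|^2-h_k^2$, and then
$$D_k\ge\lambda_k(D_{k-1}+h_k^2)+\lambda_k(1-\lambda_k)e_k^2.$$
Multiplying by $k+m$ and summing, we get
$$(d+m)D_d\ge\sum_{k=1}^d\big(mh_k^2+\lambda_ke_k^2\big).\tag{3.2}$$

(i) The vectors $y_i=S_iv_{k-1}-z_k$ sum to zero. Hence $\|y_i\|^2\le(N-1)\sum_{j\ne i}\|y_j\|^2$, which rearranges to $\|y_i\|^2\le(N-1)h_k^2$. Passing from $x$ to $S_ix$ through $z_k$ and $S_iv_{k-1}$ gives
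$$R(x)\le e_k+\sqrt{N-1}\,h_k+\|v_{k-1}-x\|.$$
Summing over $k$, we obtain
$$dR(x)\le\sum_{k=1}^d(1+\lambda_k)e_k+\sqrt{N-1}\sum_{k=1}^dh_k.$$
We also have
$$\sum_{k=1}^d\frac{(1+\lambda_k)^2}{\lambda_k}=4d+\sum_{k=1}^d\frac1{(k-1+m)(k+m)}\le4d+\frac1m.$$
The Cauchy–Schwarz inequality and (3.2) now yield
$$d^2R(x)^2\le\Big(4d+\frac{1+(N-1)d}m\Big)(d+m)D_d\le d^2\Big(4+\frac Nm\Big)\Big(1+\frac md\Big)D_d.$$
For $m=\frac12\sqrt{Nd}$, the product of the last two brackets is $(2+\sqrt{N/d})^2$.

(ii) Since $R$ is $2$-Lipschitzian, $R(x)\le R(v_{k-1})+2\|v_{k-1}-x\|$. Summation and the Cauchy–Schwarz inequality give
$$d^2R(x)^2\le\Big(4d+\frac{4Nd}m\Big)\sum_{k=1}^d\Big(\frac m{4N}R(v_{k-1})^2+\lambda_ke_k^2\Big).$$
As $i_k$ is independent of $v_{k-1}$, we have $\mathbb Eh_k^2\ge\mathbb ER(v_{k-1})^2/(4N)$. Taking means and using (3.2), we obtain
$$R(x)^2\le4\Big(1+\frac Nm\Big)\Big(1+\frac md\Big)\mathbb ED_d.$$
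The choice $m=\sqrt{Nd}$ gives the stated constant. □

**Theorem 3.3.** Let $H$ be an infinite-dimensional real Hilbert space, let $N\ge2$, and let $0<\varepsilon\le1/2$. Every stable $d$-round procedure with accuracy $\varepsilon$ satisfies
$$d\ge\frac N{16\varepsilon^2}.$$
Conversely, $d=\lfloor4N/\varepsilon^2\rfloor$ rounds suffice for a deterministic stable procedure. They also suffice for a randomized stable procedure with one evaluation per round.

**Proof.** Taking $x\in\Omega$ in (1.5) shows that $T_\omega(\Omega)\subset\Omega$. Apply Lemma 2.5 with $\sigma\in(0,1)$. Fix $i$ and $\zeta>0$, and use the notation (3.1).

Choose a unit vector $h\perp e$ and an angle $\psi\in(0,\pi/2]$ with $\sin\psi=2\varepsilon$. Put
$$\ell=\frac c{1-\cos\psi},\qquad G_iu=\langle u,e\rangle(\cos\psi\,e+\sin\psi\,h),\qquad G_ju=2\langle u,e\rangle e-u\quad(j\ne i).$$
These linear mappings are nonexpansive. For $\|u\|\le\ell$,
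$$\langle G_iu-u,e\rangle=-(1-\cos\psi)\langle u,e\rangle\le c,\qquad\langle G_ju-u,e\rangle=0\quad(j\ne i).$$
Hence Lemma 2.6 applies and gives a family and points $p$ and $x=p-\ell e$.

The only fixed point of $G_i$ is $0$. Since $\Omega$ is convex, it follows that $\Omega=\{p\}$. Consequently $T_\omega p=p$, and stability gives $T_\omega x-p\in B$ for every seed.

Let $u\in B$. Taking the $h$-components of the residuals of $G_j$, for some $j\ne i$, and of $G_i$, we find
$$R(p+u)\ge2|\langle u,h\rangle|,\qquad R(p+u)\ge|\langle u,h\rangle-2\varepsilon\langle u,e\rangle|.$$
Thus $2\varepsilon|\langle u,e\rangle|\le\frac32R(p+u)$. Substitute $u=T_\omega x-p$ and take the mean. Since $\mathrm{dist}(x,\Omega)=\ell$, inequality (1.5) gives $|\langle\bar Tx-p,e\rangle|\le3\ell/4$.

By (2.3) and the inequality $1-\cos\psi\le\sin^2\psi$,
$$c\langle w,g\rangle=\langle w,e\rangle\ge\langle\bar Tx-x,e\rangle=\ell+\langle\bar Tx-p,e\rangle\ge\frac\ell4\ge\frac c{16\varepsilon^2}.$$
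Let $\zeta\to0$, sum over $i$, and use Lemma 2.5(iii). This gives $N/(16\varepsilon^2)\le d/\sigma$, and the lower bound follows as $\sigma\to1$.

For the deterministic upper bound, let $p=P_\Omega x$ and take the W-mapping of Lemma 2.3 with $V=\bar S$. Since $\|v_d-p\|\le\|x-p\|$, Lemmas 2.2(ii) and 2.3 give
$$R(v_d)^2\le\sum_i\|v_d-S_iv_d\|^2\le2N\langle v_d-\bar Sv_d,v_d-p\rangle\le\frac{4N}{d+1}\|x-p\|^2.$$

For the randomized upper bound we use the standard random iteration (compare [18]). Put $v_0=x$ and $v_k=\frac12(v_{k-1}+S_{i_k}v_{k-1})$, with independent uniform indices $i_k$. Telescoping Lemma 2.2(ii) gives
$$\sum_{k=0}^d\mathbb ER(v_k)^2\le4N\|x-p\|^2.$$
Return $v_l$, where $l$ is uniform in $\{0,\dots,d\}$ and independent of the indices. This procedure is stable, and $\mathbb ER(v_l)\le2\sqrt{N/(d+1)}\,\|x-p\|$.

In both cases, (1.5) holds as soon as $d+1\ge4N/\varepsilon^2$. □

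**Remark 3.1.**

(i) The proof of Theorem 3.1 treats each index separately. Suppose a stable $d$-round procedure satisfies $t_i\|x-S_ix\|^2\le\|x-p\|^2-\mathbb E\|T_\omega x-p\|^2$ for every $i$ and all admissible data, with fixed weights $t_i\ge0$. The same proof gives $\sum_it_i\le d$.

(ii) Infinite dimension is used only to choose the isometries $E_k$. If the total number of queries over all rounds and seeds never exceeds $Q$, both lower bounds hold whenever $\dim H\ge Q+Nd$.

We now return to the hybrid method. The induction in part (i) below follows the technique of Sabach and Shtern [8].

**Theorem 3.4.**

(i) Assume (B1)–(B3), and let $\{S_i\}_{i=1}^N$ be admissible with $\Omega\cap GMEP\ne\emptyset$. Put $\theta=\tau-\gamma\rho$. In (1.2), take
$$W_n=\tfrac12(I+\bar S),\qquad r_n=\delta,\qquad\beta_n=\tfrac12,\qquad\alpha_n=\frac2{\theta n+4},$$
so that each iteration uses one round. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the point $x^*$ of Theorem CGY, and
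$$\frac12\|x_n-u_n\|^2+\frac1{4N}R(u_n)^2\le\frac{64M^2}{\theta n},\tag{3.3}$$
where $M=\max\{\|x_1-x^*\|,\ \|\gamma f(x^*)-\mu Fx^*\|/\theta\}$.

(ii) Let $\dim H=\infty$, $N\ge2$ and $0<\varepsilon\le1/2$. Consider the special case
$$C=H,\quad\Theta=0,\quad\varphi=0,\quad A=0,\quad F=I,\quad\mu=\gamma=1,\quad f\equiv x_1,$$
in which $\theta=1$ and $M=\mathrm{dist}(x_1,\Omega)$. Prescribe any $\alpha_k,\beta_k\ge0$ with $\alpha_k+\beta_k\le1$. Replace each $W_k$ by any stable procedure, with independent seeds. If, for some fixed $n$, we have $\mathbb ER(u_n)\le\varepsilon M$ for all admissible families and all $x_1$, then $W_1,\dots,W_{n-1}$ together use at least $N/(16\varepsilon^2)$ rounds.

**Proof.** (i) By Lemma 2.2(ii), $\mathrm{Fix}(\bar S)=\Omega$. Strong convergence therefore follows from Theorem CGY, applied to the one-member family $\{\bar S\}$ with weight $1/2$.

Put $V=\frac12(I+\bar S)T_\delta^{(\Theta,\varphi)}(I-\delta A)$. This mapping is nonexpansive and fixes $x^*$. We have $x_{n+1}=\Gamma_nx_n$, where
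$$\Gamma_n=\alpha_n\gamma f+\tfrac12I+\tfrac12(I-2\alpha_n\mu F)V.$$
By Lemma 2.4, $\Gamma_n$ is $(1-\theta\alpha_n)$-Lipschitzian. Also $\|\Gamma_nx^*-x^*\|\le\theta\alpha_nM$. Induction gives $\|x_n-x^*\|\le M$.

Put $y_n=\gamma f(x_n)-\mu FVx_n$. Since $\tau\le1$ and $\mu\kappa<2\eta/\kappa\le2$,
$$\|y_n\|\le(\theta+\gamma\rho+\mu\kappa)M\le3M.$$

Next we show that $\|x_{n+1}-x_n\|\le5M\alpha_n$. This holds for $n=1$ because $5\alpha_1\ge2$. Suppose it holds for $n$. Using $\alpha_n-\alpha_{n+1}=\frac\theta2\alpha_n\alpha_{n+1}$, we get
$$\begin{aligned}\|x_{n+2}-x_{n+1}\|&\le(1-\theta\alpha_{n+1})\|x_{n+1}-x_n\|+(\alpha_n-\alpha_{n+1})\|y_n\|\\&\le5M\alpha_n-\tfrac72M\theta\alpha_n\alpha_{n+1}\le5M\alpha_{n+1}.\end{aligned}$$

Since $x_{n+1}-x_n=\frac12(Vx_n-x_n)+\alpha_ny_n$, it follows that $\|x_n-Vx_n\|\le16M\alpha_n$. Hence
$$\|x_n-x^*\|^2-\|Vx_n-x^*\|^2\le32M^2\alpha_n\le\frac{64M^2}{\theta n}.\tag{3.4}$$

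Both $I-\delta A$ and the resolvent are firmly nonexpansive. With $z=\delta(Ax_n-Ax^*)$, this gives
$$\|x_n-x^*\|^2-\|u_n-x^*\|^2\ge\|z\|^2+\|x_n-u_n-z\|^2\ge\tfrac12\|x_n-u_n\|^2.$$
The point $Vx_n$ is the average of the points $\frac12(u_n+S_iu_n)$, so Lemma 2.2 gives
$$\|u_n-x^*\|^2-\|Vx_n-x^*\|^2\ge\frac1{4N}R(u_n)^2.$$
Adding these two inequalities and using (3.4) proves (3.3).

(ii) Here $u_k=x_k$ and
$$x_{k+1}=\alpha_kx_1+\beta_kx_k+(1-\alpha_k-\beta_k)W_kx_k.$$
By induction, $x_1\mapsto x_n$ is nonexpansive for every choice of seeds. It is thus a stable procedure with accuracy $\varepsilon$, and Theorem 3.3 applies. □

Finally, we show that Theorem 3.1 fails if the Lipschitz constant $1$ is replaced by any fixed larger number. It also fails if only metric projections are admitted. The construction is the standard smoothing of a maximum by an $\ell_q$-norm.

**Proposition 3.1.** Let $N\ge2$, $q=2+2\log_2N$ and $0<\xi\le1$. There is a deterministic one-round procedure $T$ with descent constant $8q/\xi$ such that $T$ is $(1+\xi)$-Lipschitzian for every admissible family. If all the $S_i$ are metric projections onto closed convex sets, then $T$ is nonexpansive.

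**Proof.** For $z\in H^N$, put $|z|=(\sum_i\|z_i\|^q)^{1/q}$ and $\Phi(z)=\frac12|z|^2$. Note that $N^{2/q}\le2$. Let $z(x)=(x-S_ix)_{i=1}^N$, and define
$$\Psi x=\sum_it_iz_i(x),\qquad t_i=\Big(\frac{\|z_i(x)\|}{|z(x)|}\Big)^{q-2},$$
with $\Psi x=0$ on $\Omega$. Put $T=I-s\Psi$, where $s=\xi/(4q)$.

The function $\Phi$ is convex and continuously differentiable. For $z\ne0$, differentiation and Hölder's inequality give
$$0\le D^2\Phi(z)[h,h]\le(q-1)|z|^{2-q}\sum_i\|z_i\|^{q-2}\|h_i\|^2\le q|h|^2.$$
Hence $|D^2\Phi(z)[h,h']|\le q|h||h'|$. Since $\langle\Psi x,u\rangle=D\Phi(z(x))[(u,\dots,u)]$, integration along a segment yields
$$\|\Psi x-\Psi y\|\le qN^{1/q}|z(x)-z(y)|\le2qN^{2/q}\|x-y\|\le4q\|x-y\|.$$
Thus $T$ is $(1+\xi)$-Lipschitzian.

If $S_i=P_{C_i}$ for all $i$, then $\Psi$ is the gradient of the convex function $\frac12(\sum_i\mathrm{dist}(x,C_i)^q)^{2/q}$. In that case $T$ is nonexpansive by Lemma 2.2(iii).

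It remains to prove (1.4), which is clear for $x\in\Omega$. For $x\notin\Omega$, we have $\sum_it_i\|z_i(x)\|^2=|z(x)|^2$, and Hölder's inequality gives $\sum_it_i\le N^{2/q}\le2$. Hence $\|\Psi x\|^2\le2|z(x)|^2$. By Lemma 2.2(ii), $2\langle\Psi x,x-p\rangle\ge|z(x)|^2$ for $p\in\Omega$. Since $s\le1/4$,
$$\|x-p\|^2-\|Tx-p\|^2\ge(s-2s^2)|z(x)|^2\ge\frac s2R(x)^2.$$
This is (1.4) with $K=8q/\xi$. □

## References

1. Ceng, LC, Guu, SM, Yao, JC: Hybrid iterative method for finding common solutions of generalized mixed equilibrium and fixed point problems. Fixed Point Theory Appl. **2012**, 92 (2012)
2. Peng, JW, Yao, JC: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwan J Math. **12**, 1401–1432 (2008)
3. Atsushiba, S, Takahashi, W: Strong convergence theorems for a finite family of nonexpansive mappings and applications. Indian J Math. **41**, 435–453 (1999)
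4. Colao, V, Marino, G, Xu, HK: An iterative method for finding common solutions of equilibrium and fixed point problems. J Math Anal Appl. **344**, 340–352 (2008)
5. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland, Amsterdam (2001)
6. Cegielski, A, Reich, S, Zalas, R: Regular sequences of quasi-nonexpansive operators and their applications. SIAM J Optim. **28**, 1508–1532 (2018). arXiv:1710.00534
7. Strong viscosity convergence and weight-dependent rates for countable W-mapping systems. Preprint, arXiv:2612.42517
8. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J Optim. **27**, 640–660 (2017)
9. Lieder, F: On the convergence rate of the Halpern-iteration. Optim Lett. **15**, 405–418 (2021)
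10. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning, PMLR **162** (2022)
11. Nemirovski, A: On parallel complexity of nonsmooth convex optimization. J Complexity. **10**, 451–463 (1994)
12. Ryu, EK: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math Program. **182**, 233–273 (2020)
13. Attia, A, Koren, T: Algorithmic instabilities of accelerated gradient descent. In: Advances in Neural Information Processing Systems **34** (2021)
14. Bauschke, HH, Borwein, JM: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
15. Valentine, FA: A Lipschitz condition preserving extension for a vector function. Am J Math. **67**, 83–93 (1945)
16. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
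17. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Nedić, A: Random algorithms for convex minimization problems. Math Program. **129**, 225–253 (2011)
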